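# Replicable Reinforcement Learning without Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicable algorithms for linear Markov decision processes return the same policy on two independent runs, using a sample size that does not depend on the number $S$ of states. These guarantees presume that both runs use the same feature map. We ask what happens when each run has its own feature map and both maps are exactly correct. We show that the dependence on $S$ returns. With a generative model, $A$ actions, dimension $4\le d\le S$ and any fixed horizon of at least two, agreeing on an $\varepsilon$-optimal policy with probability $1-\rho$ takes $\Theta(dS\log^2A/(\varepsilon^2\rho^2))$ samples. With episodic access it takes $\Omega(S^2/(\varepsilon\rho^2))$ episodes, which is the tabular rate in $S$. This holds even when one run has two features and the other has one redundant feature in addition. A short message from the first run to the second does not help, since bits times samples must be $\Omega(S)$. In contrast, exchanging fingerprints of length logarithmic in $S$ restores the shared-feature guarantees for finite-precision features.

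## 1 Introduction

A group that replicates a reinforcement learning (RL) study collects its own data, and often builds its own representation of the environment too. The theory of replicability [ILPS22] addresses the first difference: it asks that two runs with a common random seed and independent data produce identical outputs. For tabular Markov decision processes (MDPs), this requires a number of episodes quadratic in the number $S$ of states [HLYY25]. Eaton et al. [EHKR+25] showed that linear function approximation removes the dependence on $S$ entirely.

Their algorithms round weight vectors to a common grid, so both runs need the same features. They name the lack of replicable feature learning as a limitation. Yet it is not clear that features have to be replicated at all. The optimal policy is a property of the environment, and a run with any correct features learns a near-optimal policy from few samples. One might hope that a suitable algorithm could make two such runs agree.

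We study this possibility. We call an algorithm *cross-replicable* if two runs return the same policy whenever each has a feature map under which the MDP is linear. Our contributions are the following.

1. With a generative model and a fixed horizon, we determine the sample complexity up to a constant factor. It is $\Theta(dS\log^2A/(\varepsilon^2\rho^2))$, and the lower bound allows adaptive queries.
2. With episodic access, we prove a lower bound of $\Omega(S^2/(\varepsilon\rho^2))$ in dimension three. Exploration therefore raises the cost from linear to quadratic in $S$.
3. We show that the direction of communication matters. If the first run uses $n$ samples and sends $k$ bits to the second, then $n(k+1)=\Omega(S)$. One simultaneous exchange of short, data-independent messages removes $S$ from the sample complexity.

## 2 Preliminaries

An MDP $\mathcal M$ has $S$ states, $A\ge2$ actions, horizon $H$, deterministic rewards $R_h(s,a)\in[0,1]$, transitions $P_h$ and an initial distribution $q$. The rewards, the transitions and $q$ are unknown. A policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi(q)\ge V^*(q)-\varepsilon$. A generative model answers a query $(h,s,a)$ with $R_h(s,a)$ and a draw from $P_h(\cdot\mid s,a)$. With episodic access, the learner plays whole episodes starting from $q$.

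**Notation:** $\|\cdot\|$ is the Euclidean norm and $x_+=\max(x,0)$. Logarithms are natural, and square roots of vectors are taken entrywise.

### 2.1 Linear Markov decision processes

**Definition 2.1 (Valid features).** A space $W$ of real functions of $(s,a)$ is *valid* for $\mathcal M$ if it contains $R_h$ and $P_h(s'\mid\cdot,\cdot)$ for all $h,s'$. A feature map $\phi$ is valid if the span of its coordinates is valid.

Thus $\phi$ is valid exactly when $\mathcal M$ is a linear MDP with respect to $\phi$ [JYWJ20].

**Proposition 2.1 (Kiefer–Wolfowitz; [LS20, Theorem 21.1]).** *If finitely many vectors $\phi(z)$ span $\mathbb R^j$, there is a distribution $\nu$ on at most $j(j+1)/2$ of them such that $\Sigma=\mathbb E_\nu[\phi\phi^\top]$ is invertible and $\phi(z)^\top\Sigma^{-1}\phi(z)\le j$ for all $z$.*

Replacing $\phi$ by $(j\Sigma)^{-1/2}\phi$ gives $\|\phi\|\le1$ and $\|w\|\le\sqrt j\max_z|\langle\phi(z),w\rangle|$ for every $w$. Every valid space therefore has a basis meeting the norm assumptions of [EHKR+25]. We fix one such *standard basis* for each space. To give an algorithm $W$ means to give it this basis.

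### 2.2 Replicability

An algorithm is a deterministic function of its features, its observations and a random seed $r$. Its sample complexity is its worst-case number of queries or episodes. It is *$(\varepsilon,\delta)$-accurate* if its output is $\varepsilon$-optimal with probability at least $1-\delta$, for every MDP and every valid feature map of dimension at most $d$.

**Definition 2.2 (Cross-replicability).** An algorithm is *$\rho$-cross-replicable* if the following holds for every $\mathcal M$ and all valid $\phi,\phi'$ of dimension at most $d$. A run with $\phi$ and a run with $\phi'$, using the same seed and independent samples from $\mathcal M$, return different policies with probability at most $\rho$.

Restricting to $\phi=\phi'$ gives the notion in [EHKR+25]. Our algorithms return deterministic policies. Our lower bounds also cover randomized policies and mixtures.

**Proposition 2.2 (Correlated sampling [Hol07]).** *On any finite set there is a procedure $\mathtt{CS}$ such that $\mathtt{CS}(p;r)$ has law $p$ and $\Pr_r[\mathtt{CS}(p;r)\ne\mathtt{CS}(p';r)]\le2\,\mathrm{TV}(p,p')$ for all distributions $p,p'$.*

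We combine this with the standard Hellinger bound

$$\mathrm{TV}\Big(\bigotimes_ip_i,\bigotimes_ip_i'\Big)^2\le\sum_i\big\|\sqrt{p_i}-\sqrt{p_i'}\big\|^2.\tag{1}$$

## 3 Tools for agreement across representations

This section gives one tool for the upper bound and two for the lower bounds. The proofs are in Appendix A.

### 3.1 Stable action selection

For $Q\in\mathbb R^A$ and $\tau>0$, let $\mathrm{LSE}(Q)=\tau\log\sum_ae^{Q_a/\tau}$ and $\beta(Q)_a=e^{(Q_a-\mathrm{LSE}(Q))/\tau}$. Sampling from $\beta(Q)$ at many states will occasionally pick a poor action. We avoid this by truncating its square root:

$$u_a=\Big(\sqrt{\beta(Q)_a}-\frac1{2\sqrt A}\Big)_+,\qquad \mathtt{Sel}(Q)_a=\frac{u_a^2}{\|u\|^2}.$$

**Lemma 3.1.** *If $\mathtt{Sel}(Q)_a>0$, then $Q_a>\mathrm{LSE}(Q)-\tau\log(4A)$. For every $g\in\mathbb R^A$,*

$$\big\|\sqrt{\mathtt{Sel}(Q+g)}-\sqrt{\mathtt{Sel}(Q)}\big\|^2\le32\sum_a\beta(Q)_a\big(\cosh(g_a/\tau)-1\big).$$

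### 3.2 Instability of accurate rules

Fix $\kappa=1/135$.

**Definition 3.1.** For $\gamma\in(0,1]$, a *$\gamma$-perturbation* consists of an exchangeable pair $(Z,Z')$ with values in a space $\Omega$ and payoffs $F_a:\Omega\to[0,1]$, one per action, such that:

1. $0\le\mathbb E[g(Z)g(Z')]\le(1-\gamma)\mathbb E[g(Z)^2]$ whenever $g(Z)$ has mean zero and finite variance;
2. $\mathbb E\max_aF_a(Z)\ge\max_a\mathbb EF_a(Z)+3\kappa$.

Suppose an output $y$ specifies an action distribution $y_s$ at each of $N$ states. For $x\in\Omega^N$, define

$$F_y(x)=\frac1N\sum_{s,a}y_s(a)F_a(x_s),\qquad \mathrm{reg}(y,x)=\frac1N\sum_s\max_aF_a(x_s)-F_y(x).$$

**Lemma 3.2.** *Let $(X,X')$ consist of $N$ independent copies of a $\gamma$-perturbation. Let $\ell_1,\dots,\ell_L$ be maps from $\Omega^N$ to a finite set of outputs. Then*

$$\Pr\big[\exists j,y:\ \ell_j(X)=\ell_j(X')=y,\ \ \mathrm{reg}(y,X)\le\kappa,\ \ \mathrm{reg}(y,X')\le\kappa\big]\le4Le^{-\gamma\kappa^2N/4}.$$

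So every accurate rule usually changes its output once $\gamma N$ is large, however small the change at each state.

### 3.3 The cost of changing an output

Fix the seed, and let $p$ be the law of a run's output. In our constructions it has finite support. Its *mode* $y^*$ is its likeliest output, with ties broken in a fixed order. An output is *dominant* if its probability exceeds $3/4$. Write $D(p)=1-\sum_yp_y^2$. Replicability gives $\mathbb E_rD(p)\le\rho$.

**Lemma 3.3.**

*(a) Consider two runs of a $\rho$-cross-replicable algorithm in one MDP, with valid features. With probability at least $1-4\rho$ over $r$, they have a common dominant output. If the algorithm is $(\varepsilon,\delta)$-accurate, the mode of each run is $\varepsilon$-optimal with probability at least $1-4\rho-2\delta$.*

*(b) Let $p(u)$, $u\in[0,1]$, be a $C^1$ family of laws on a finite set, with different dominant outputs at its endpoints. Then*

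$$\int_0^1D(p(u))\,\big|\dot p_{y^*(u)}(u)\big|\,du\ge\frac1{16}.$$

*(c) Consider $n$ sequential observations with finitely many values, whose conditional laws are $C^1$ in a parameter $u$. Suppose each conditional law has Fisher information at most $I$, and outcomes of probability zero have derivative zero. Then $|\frac{d}{du}\Pr(E)|\le\sqrt{nI}$ for every event $E$.*

## 4 Cross-replicable RL with linear function approximation

### 4.1 Cross-replicable RL with generative models

Runs with different features have no common weight vector to round. Algorithm 1 instead approximates a distribution over policies that depends only on $\mathcal M$.

> **Algorithm 1** `R-Soft-LSVI`
>
> **Input:** features $\phi$, parameters $\varepsilon,\delta,\rho\in(0,1)$, seed $r$
>
> 1. Set $\zeta=\frac{\varepsilon}{3H}$, $\ \tau=\frac{\zeta}{\log(4A)}$, $\ v=\min\big\{\frac{\tau^2\rho^2}{512SH},\frac{\zeta^2}{2\log(2SAH/\delta)}\big\}$ and $n_0=\lceil dH^3/v\rceil$.
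> 2. Replace $\phi$ by a basis of its span, and take $\nu$ from Proposition 2.1. Set $\hat V_{H+1}=0$.
> 3. For $h=H,\dots,1$:
>    - Query each pair $z$ in the support of $\nu$ at step $h$, $\lceil n_0\nu(z)\rceil$ times.
>    - Let $\hat Q_h$ be the least-squares fit of the labels $R_h(z)+\hat V_{h+1}(s')$ on $\phi(z)$.
>    - Let $\hat V_h(s)$ be $\mathrm{LSE}(\hat Q_h(s,\cdot))$, clipped to $[0,2H]$.
> 4. Return the policy $\mathtt{CS}\big(\bigotimes_{h,s}\mathtt{Sel}(\hat Q_h(s,\cdot));r\big)$.

**Theorem 4.1 (Sample complexity of `R-Soft-LSVI`).** *Algorithm 1 is $\rho$-cross-replicable. With probability at least $1-\delta$, its policy is $\varepsilon$-optimal from every initial state. Its number of queries is*

$$O\Big(Hd^2+\frac{dH^6}{\varepsilon^2}\Big(\frac{SH\log^2A}{\rho^2}+\log\frac1\delta\Big)\Big).$$

The proof, in Appendix B.1, tracks the hyperbolic cosine of the estimation error. This quantity passes through soft Bellman backups, and it is also the one that Lemma 3.1 needs. The replicability term therefore incurs no union bound.

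**Theorem 4.2 (Generative lower bound).** *There is an absolute constant $c>0$ such that the following holds for $H\ge2$, $S\ge1/c$, $4\le d\le S$ and $\varepsilon,\delta,\rho\le c$. Every $(\varepsilon,\delta)$-accurate, $\rho$-cross-replicable algorithm with a generative model needs*

$$n\ge c\,\frac{dSH^2\log^2A}{\varepsilon^2\rho^2}$$

*queries, even if it chooses them adaptively.*

For fixed $H$ and $\delta=\rho$, the two theorems match up to a constant factor.

The proof, in Appendix B.3, compares a run that has three features with a run that has redundant features as well. By Lemma 3.2, the first run changes its output when action values move by about $\varepsilon/(\sqrt S\log A)$ in a random direction. The second run holds that direction as a feature, so it must detect the move from data. To gain the factor $d$, we split the states into $\Theta(d)$ blocks and give each block its own direction.

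The linear cost in $S$ comes from requiring agreement at all states at once. Agreement on individual actions, which the Atari experiments of [EHKR+25] measure, is much cheaper.

**Corollary 4.1 (Action agreement).** *With $O\big(Hd^2+dH^6\varepsilon^{-2}(\rho^{-2}\log^2A+\log(SAH/\delta))\big)$ queries, two runs with valid features can attain the accuracy of Theorem 4.1 and agree at each fixed $(h,s)$ with probability at least $1-\rho$.*

### 4.2 Cross-replicable RL with exploration

A replicable algorithm that ignores its features is cross-replicable. The tabular algorithm of [HLYY25] thus gives an upper bound of $\tilde O(S^2A\,\mathrm{poly}(H)/(\varepsilon^2\rho^2))$ episodes. Features cannot improve its exponent of $S$.

**Theorem 4.3 (Episodic lower bound).** *There is an absolute constant $c>0$ such that the following holds for $H\ge1$, $d\ge3$, $S\ge1/c$ and $\varepsilon,\delta,\rho\le c$. Every $(\varepsilon,\delta)$-accurate, $\rho$-cross-replicable episodic algorithm needs*

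$$n\ge c\,\frac{S^2}{\varepsilon\rho^2}$$

*episodes. Conversely, for $H=1$ and $\delta=\rho$, $O\big(\frac{S^2}{\varepsilon\rho^2}+\frac{SA}{\varepsilon}\log\frac{SA}\rho\big)$ episodes suffice.*

In the hard instances, one run has two features that describe the rewards exactly. The other run has a third feature, supported on states that are never visited, so it cannot learn the best actions there. To agree with it, the first run must disregard what it knows about unvisited states. It must therefore decide replicably which states matter, and features give no help with that $S$-dimensional problem. The proof is in Appendix C.

### 4.3 Cross-replicable RL with communication

An original study can publish information to help later replications. In a *$k$-bit one-way protocol*, the first run makes $n$ generative queries and outputs a policy and a string in $\{0,1\}^k$. The second run receives the string, the seed and its own valid features. We even give it a full description of $\mathcal M$.

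**Theorem 4.4 (One-way communication).** *There is an absolute constant $c>0$ such that the following holds for $H\ge2$, $d\ge4$, $k+1\le cS$ and $\varepsilon,\delta,\rho\le c$. Suppose the first run is $(\varepsilon,\delta)$-accurate, and the two policies agree with probability at least $1-\rho$ for every MDP and every pair of valid feature maps of dimension at most $d$. Then*

$$n(k+1)\ge c\,\frac{SH^2\log^2A}{\varepsilon^2}.$$

The situation changes if each run hears from the other before committing to a policy.

**Theorem 4.5 (Feature fingerprints).** *Suppose each run's feature space is spanned by at most $d$ integer vectors with entries in $[-B,B]$. Take any algorithm that is $\rho$-replicable with shared features. There is a protocol with the same accuracy and sample complexity in which the runs agree with probability at least $1-2\rho$. Each run sends one message of $O(d^2\log(dSAB/\rho))$ bits, determined by its features and the seed.*

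The runs use random sketches to compute the intersection of their feature spaces, which is again valid. Combined with `R-LSVI-UCB` [EHKR+25], this gives a sample complexity independent of $S$. The hard instances for Theorem 4.4 have $\log B=O(\log(SAH/\varepsilon))$, so both theorems apply to them. Both proofs are in Appendix D.

### 4.4 Limitations

Our generative bounds leave a gap between $H^2$ and $H^7$. For longer horizons, the episodic bound is tight in $S$ and $\rho$ up to logarithms, but we do not determine its dependence on the other parameters. That bound also uses the requirement, standard in replicable RL, that policies agree on unvisited states. The last step of Algorithm 1 may take exponential time. Finally, Theorem 4.5 needs exactly valid features.

## 5 Related work

**Replicable RL.** The tabular problem was introduced in [EHKS23, KVYZ23] and nearly settled in $S$ by [HLYY25]. The linear setting with shared features is due to [EHKR+25]. Correlated sampling from a product of softmax distributions appears in [HLYY25], and [HdVE+26] uses soft value iteration to make policies similar across runs. Algorithm 1 builds on both ideas. Corollary 4.1 is a form of the pointwise replicability of [HIY25]. To our knowledge, exact replication with different feature maps has not been studied.

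**Lower bounds for replicability.** Parts (a) and (b) of Lemma 3.3 adapt the argument for a single coin in [ILPS22]. The connection between replicability and isoperimetry is developed in [HIKL+24]. For realizable learning of a finite class $\mathcal H$, [LMPS26] studies modes along a random walk to prove a lower bound close to $\log^{3/2}|\mathcal H|$, and [Zha26] raises the exponent to two. Without features, our episodic instance is a realizable learning problem, so its quadratic exponent has this precedent. Theorem 4.3 shows that the cost persists when each run is given a correct model of dimension at most three. The comparison with a resampling chain in Lemma 3.2 is in the spirit of [LP04].

**Agreement between differently informed parties.** Lemma 3.2 and Theorem 4.4 are related to limits on extracting common randomness from correlated strings [BM11, CGMS14], with accuracy replacing the entropy requirement. In [CGGG+25], parties with different features exchange predictions to improve their accuracy. In our setting each party is already accurate, and the goal is an identical policy.

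## 6 Conclusion and future work

The state-independent guarantees for replicable linear RL depend on coordination about features. One redundant feature is enough to bring back a linear dependence on $S$ with a generative model, and a quadratic one with exploration. A short exchange before training avoids this cost, while a short publication afterwards does not.

The optimal dependence on the horizon remains open. It would also be useful to know whether short fingerprints suffice for approximately valid features, such as those produced by representation learning.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $b=\sqrt{\beta(Q)}$, a unit vector. Since $\|b-u\|\le1/2$, we have $\|u\|\ge1/2$, so $\mathtt{Sel}$ is well defined. If $u_a>0$, then $\beta(Q)_a>1/(4A)$, which is the first claim.

Put $w_a=b_ae^{g_a/(2\tau)}$, so that $b':=\sqrt{\beta(Q+g)}=w/\|w\|$. Then

$$\|b'-b\|\le\big|\|w\|-1\big|+\|w-b\|\le2\|w-b\|.$$

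The map $b\mapsto u$ is 1-Lipschitz. On vectors of norm at least $1/2$, normalization is twice the projection onto the ball of radius $1/2$, so it is 2-Lipschitz. The squared distance in the lemma is therefore at most

$$16\|w-b\|^2=16\sum_a\beta(Q)_a\big(e^{g_a/(2\tau)}-1\big)^2.$$

Finally, $(e^{x/2}-1)^2\le(e^{x/2}-e^{-x/2})^2=2(\cosh x-1)$. ∎

### A.2 Proof of Lemma 3.2

Let $\mu=\max_a\mathbb EF_a(Z)$. By Hoeffding's inequality, $\frac1N\sum_s\max_aF_a(x_s)\ge\mu+2\kappa$ holds for both $x=X$ and $x=X'$, except with probability $2e^{-2\kappa^2N}$. In that case, regret at most $\kappa$ implies $F_y\ge\mu+\kappa$.

Fix $j$, and let $g_y(x)=\mathbf 1\{\ell_j(x)=y,\ F_y(x)\ge\mu+\kappa\}$. By a union bound over $j$, it suffices to show

$$\sum_y\mathbb E[g_y(X)g_y(X')]\le2e^{-\gamma\kappa^2N/4}.\tag{2}$$

Define the self-adjoint operators $Tg(z)=\mathbb E[g(Z')\mid Z=z]$ and $\tilde Tg=(1-\gamma)g+\gamma\mathbb Eg$. Definition 3.1 gives $0\preceq T\preceq\tilde T$. Replacing one tensor factor at a time gives $T^{\otimes N}\preceq\tilde T^{\otimes N}$.

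The operator $\tilde T^{\otimes N}$ describes the vector $\tilde X$ obtained by resampling each coordinate of $X$ independently with probability $\gamma$. Since $(X,\tilde X)$ is exchangeable,

$$\mathbb E[g_y(X)g_y(X')]\le\mathbb E[g_y(X)g_y(\tilde X)]\le2\,\mathbb E\big[g_y(X)\mathbf 1\{F_y(\tilde X)\ge F_y(X)\}\big].$$

Condition on $X=x$ with $g_y(x)=1$, and write $f_s=\sum_ay_s(a)F_a$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every $\lambda\in[0,1]$ satisfies

$$\mathbb Ee^{\lambda(f_s(\tilde X_s)-f_s(x_s))}\le1+\gamma\big(\lambda(\mu-f_s(x_s))+\lambda^2\big).$$

Multiplying over $s$ and applying Markov's inequality gives

$$\Pr[F_y(\tilde X)\ge F_y(x)]\le e^{\gamma N(\lambda^2-\lambda\kappa)}.$$

Take $\lambda=\kappa/2$ and use $\sum_y\mathbb Eg_y(X)\le1$ to obtain (2). ∎

### A.3 Proof of Lemma 3.3

(a) Let $p,p'$ be the two output laws. By Markov's inequality, $\sum_yp_yp_y'>3/4$ with probability at least $1-4\rho$. Then both laws have a dominant output. If the dominant output $y$ of $p$ were not that of $p'$, the sum would be at most $p'_y+(1-p_y)<1/2$. For accuracy, the set of seeds with a dominant output that is not $\varepsilon$-optimal has probability at most $4\delta/3$.

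(b) Let $y=y^*(0)$. Then $p_y$ goes from above $3/4$ to below $1/4$. So there is an interval on which it goes from $3/4$ to $1/2$ and lies strictly between these values in the interior. There $y$ is the mode and $D(p)\ge1-p_y\ge1/4$, while $\int|\dot p_y|\ge1/4$.

(c) The derivative equals $\mathbb E[\mathbf 1_E\sum_tU_t]$, where $U_t$ is the conditional score of observation $t$. The scores are martingale differences with second moments at most $I$. Cauchy–Schwarz finishes the proof. ∎

## B Proofs for Section 4.1

### B.1 Proof of Theorem 4.1 and Corollary 4.1

Define $V_{H+1}=0$, $Q_h=R_h+P_hV_{h+1}$ and $V_h(s)=\mathrm{LSE}(Q_h(s,\cdot))$. These functions do not depend on the features, and $V_h^*\le V_h\le2H$. Let $g_h=\hat Q_h-Q_h$ and $\beta_{h,s}=\beta(Q_h(s,\cdot))$.

**Estimation error.** We claim that

$$\mathbb E\cosh(\lambda g_h(z))\le e^{\lambda^2v/2}\qquad\text{for all }h,\ z=(s,a),\ \lambda\ge1/\tau.\tag{3}$$

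Before clipping, $\hat V_h(s)-V_h(s)=\tau\log\mathbb E_{a\sim\beta_{h,s}}e^{g_h(s,a)/\tau}$. Clipping cannot increase its absolute value. The function $x^{\lambda\tau}+x^{-\lambda\tau}$ is convex on $x>0$, so Jensen's inequality gives

$$\cosh\big(\lambda(\hat V_h(s)-V_h(s))\big)\le\mathbb E_{a\sim\beta_{h,s}}\cosh(\lambda g_h(s,a)).\tag{4}$$

Condition on the data for the steps after $h$. By validity, $R_h+P_h\hat V_{h+1}$ lies in the feature space. Hence

$$g_h=\xi+P_h(\hat V_{h+1}-V_{h+1}),\qquad \xi(z)=\sum_i\phi(z)^\top\Lambda^{-1}\phi(z_i)\,\eta_i.$$

Here $z_i$ are the queried pairs and $\Lambda=\sum_i\phi(z_i)\phi(z_i)^\top\succeq n_0\Sigma$. The $\eta_i$ are independent and centered, and each lies in an interval of length $2H$.

The squared coefficients in $\xi(z)$ sum to $\phi(z)^\top\Lambda^{-1}\phi(z)\le d/n_0$. Hoeffding's lemma therefore bounds the conditional expectations of $e^{\pm\lambda\xi(z)}$ by $e^{\lambda^2v/(2H)}$. Jensen's inequality for $P_h$, followed by (4), gives

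$$\max_z\mathbb E\cosh(\lambda g_h(z))\le e^{\lambda^2v/(2H)}\max_z\mathbb E\cosh(\lambda g_{h+1}(z)),$$

with $g_{H+1}=0$. This proves (3).

**Replicability.** Since $v\le\tau^2$, Lemma 3.1 and (3) with $\lambda=1/\tau$ give

$$\mathbb E\Big\|\sqrt{\mathtt{Sel}(\hat Q_h(s,\cdot))}-\sqrt{\mathtt{Sel}(Q_h(s,\cdot))}\Big\|^2\le\frac{32v}{\tau^2}\le\frac{\rho^2}{16SH}.$$

By (1), the product in step 4 is within expected total variation $\rho/4$ of $\Pi=\bigotimes_{h,s}\mathtt{Sel}(Q_h(s,\cdot))$. The data are independent of $r$. Each run thus returns $\mathtt{CS}(\Pi;r)$ with probability at least $1-\rho/2$, whatever its valid features.

**Accuracy.** Taking $\lambda=\zeta/v\ge1/\tau$ in (3) gives $\Pr[|g_h(z)|>\zeta]\le2e^{-\zeta^2/(2v)}$. So all errors are at most $\zeta$ with probability at least $1-\delta$. On this event, Lemma 3.1 shows that every selected action satisfies

$$Q_h(s,a)\ge\hat Q_h(s,a)-\zeta\ge\mathrm{LSE}(\hat Q_h(s,\cdot))-2\zeta\ge V_h(s)-3\zeta.$$

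Backward induction yields $V_1^\pi\ge V_1-3H\zeta\ge V_1^*-\varepsilon$. The algorithm makes at most $H(n_0+d^2)$ queries, which gives the stated bound.

For Corollary 4.1, delete the factor $SH$ from the first term in $v$ and apply $\mathtt{CS}$ separately at each $(h,s)$. The same argument applies with a single factor in (1). ∎

### B.2 A perturbation with small steps

**Lemma B.1.** *For every integer $m\ge\log A$, there is a $\gamma$-perturbation on $\{0,\frac1m,\dots,1\}^A$ with payoffs $F_a(z)=z_a$, with $\|Z-Z'\|_\infty\le1/m$, and with $\gamma=(\log A/(16m))^2$.*

*Proof.* Let $\vartheta=A^{-1/(2m)}$. Consider the walk on $\{0,\dots,m\}$ that moves up with probability $\vartheta/4$ and down with probability $1/4$. It otherwise stays in place, including when a move would leave the range. It is reversible, with stationary law proportional to $\vartheta^j$. Let $(mZ,mZ')$ be one stationary step of $A$ independent copies.

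The walk is lazy, so its eigenvalues are nonnegative. Let $\psi$ be a nonconstant eigenfunction with eigenvalue $1-\theta$. Set $E_j=\vartheta^{j/2}(\psi(j+1)-\psi(j))$ for $0\le j<m$, and $E_{-1}=E_m=0$. Subtracting consecutive eigenvalue equations gives

$$(1+\vartheta-4\theta)E_j=\sqrt\vartheta\,(E_{j-1}+E_{j+1}).$$

Choosing $j$ to maximize $|E_j|$ shows $\theta\ge(1-\sqrt\vartheta)^2/4\ge\gamma$. The last step uses $1-e^{-x}\ge x/2$ on $[0,1]$. Eigenvalues of the product chain are products of these eigenvalues, so condition 1 of Definition 3.1 holds.

For condition 2, each of $[0,\frac13]$ and $[\frac23,1]$ contains at least a third of the grid. The stationary masses are decreasing, and each is at least $A^{-1/2}/(m+1)$. Hence $\Pr[Z_1\le\frac13]\ge\frac13$ and

$$\Pr\Big[\max_{a\ne1}Z_a\ge\tfrac23\Big]\ge1-e^{-(A-1)/(3\sqrt A)}\ge\frac15.$$

These events are independent, so $\mathbb E[\max_aZ_a-Z_1]\ge1/45=3\kappa$. ∎

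### B.3 Proof of Theorem 4.2

In this and the later lower bounds, $C$ is a sufficiently large absolute integer and $c$ is sufficiently small in terms of $C$.

**The instances.** Set

$$K=\min\Big\{d-3,\Big\lfloor\frac{S-2}{4C^2}\Big\rfloor\Big\},\quad N=\Big\lfloor\frac{S-2}K\Big\rfloor,\quad m=\Big\lceil\frac{\sqrt N\log A}C\Big\rceil,\quad\Delta=\Big\lfloor\frac{H-1}{C\varepsilon}\Big\rfloor^{-1}.$$

Then $K=\Omega(d)$, $KN=\Omega(S)$, $\Delta\le1/4$ and $C\varepsilon\le(H-1)\Delta\le2C\varepsilon$. Since $N\ge4C^2$, Lemma B.1 applies and gives $\gamma N\ge C^2/1024$.

There are $K$ blocks of $N$ *decision states*, two states $+$ and $-$, and possibly some unused states. For a table $f\in[0,1]^{KN\times A}$, let $b_f(s,a)$ equal $\frac12+\Delta f(s,a)$ at decision states, $1$ at $+$, and $0$ elsewhere.

In $\mathcal M_f$, the next state is $+$ with probability $b_f(s,a)$ and $-$ otherwise. The reward is $\mathbf 1\{s=+\}$, and $q$ is uniform on the decision states. The space

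$$W_f=\mathrm{span}\big(1,\ \mathbf 1\{s=+\},\ b_f\big)$$

is valid. Let $\mathrm{reg}_i(y,f)$ be the regret, in the sense of Section 3.2, of the first-step actions of $y$ on block $i$. The suboptimality of $y$ is $(H-1)\Delta$ times the average of these regrets. An $\varepsilon$-optimal $y$ therefore satisfies

$$\frac1K\sum_i\mathrm{reg}_i(y,f)\le\frac1C.\tag{5}$$

For each block $i$, independently draw $(X_i,X_i')$, consisting of $N$ copies of the perturbation in Lemma B.1. For $\alpha\in[0,1]^K$, let $f^\alpha$ equal $X_i+\alpha_i(X_i'-X_i)$ on block $i$. The space $\overline W=\sum_\alpha W_{f^\alpha}$ has dimension at most $K+3\le d$ and is valid for every $\mathcal M_{f^\alpha}$.

Given the seed, let $p(\alpha)$ be the output law with $\overline W$ in $\mathcal M_{f^\alpha}$. Let $\ell(f)$ be the mode with $W_f$ in $\mathcal M_f$, which depends only on $f$ and the seed. Draw the $\alpha_i$ independently, each being $0$, $1$ or uniform on $[0,1]$ with probability $1/3$ each.

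**The output changes along many lines.** Let $\mathcal E_i$ be the event that setting $\alpha_i=0$ and setting $\alpha_i=1$, with the other coordinates fixed, give two laws $p(\alpha)$ with different dominant outputs. If $\mathcal E_i$ fails, one of the following occurs.

1. At one of these endpoints, $\ell(f^\alpha)$ is not dominant for $p(\alpha)$. By Lemma 3.3(a), this has probability at most $8\rho$.
2. At one of the endpoints, $\mathrm{reg}_i(\ell(f^\alpha),f^\alpha)>\kappa$. This has at most three times the probability of the same event at the random point $\alpha$. By Lemma 3.3(a), (5) and Markov's inequality, its probability averaged over $i$ is at most $3(4\rho+2\delta+1/(C\kappa))$.
3. The map $\ell$ takes the same value at both endpoints, with both regrets at most $\kappa$. Condition on the seed and the other blocks. Lemma 3.2 bounds this probability by $4e^{-\kappa^2C^2/4096}$.

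By the choice of $C$ and $c$, it follows that $\sum_i\Pr[\mathcal E_i]\ge K/2$.

**These changes require samples.** Move $\alpha$ in any direction in $\{-1,1\}^K$. An informative query returns a Bernoulli outcome with mean in $[\frac12,\frac34]$, and this mean changes at rate at most $\Delta/m$. Its Fisher information is at most $6\Delta^2/m^2$, however the query was chosen. Maximizing over directions in Lemma 3.3(c) gives, for every $y$,

$$\|\nabla p_y(\alpha)\|_1\le\frac\Delta m\sqrt{6n}.$$

Apply Lemma 3.3(b) along each coordinate. Since the law of $\alpha_i$ dominates one third of Lebesgue measure,

$$\frac K{32}\le\sum_i\mathbb E\int_0^1D(p)\,|\partial_ip_{y^*}|\,d\alpha_i\le3\,\mathbb E\big[D(p)\,\|\nabla p_{y^*}\|_1\big]\le3\rho\,\frac\Delta m\sqrt{6n}.$$

Here derivatives of $p_y$ are taken for fixed $y$ and then evaluated at the mode. Rearranging,

$$n=\Omega\Big(\frac{K^2m^2}{\Delta^2\rho^2}\Big)=\Omega\Big(\frac{K^2NH^2\log^2A}{\varepsilon^2\rho^2}\Big).$$

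Since $K^2N=\Omega(dS)$, the theorem follows. ∎

## C Proof of Theorem 4.3

### C.1 The lower bound

**The instances.** Let $N=S-1$, $\Delta=C\varepsilon\le1/2$ and $t=C/\sqrt N\le\pi/12$. On the circle $\Omega=\mathbb R/2\pi\mathbb Z$, define

$$w(z)=(2|\sin z|-1)_+^2.$$

This function is $C^1$, takes values in $[0,1]$, and satisfies $w'^2\le16w$. Let $a^*(z)$ be action 1 on $[0,\pi)$ and action 2 elsewhere. Since $w$ vanishes within distance $\pi/6$ of $\{0,\pi\}$,

$$w(z)>0\ \text{ and }\ |z-z'|\le2t\quad\Longrightarrow\quad a^*(z)=a^*(z').\tag{6}$$

For $x\in\Omega^N$ and $\sigma\in\{1,2\}^N$, the MDP $\mathcal M_{x,\sigma}$ has states $\{1,\dots,N,\bot\}$. Its initial distribution gives mass $\Delta w(x_s)/N$ to $s$ and the remaining mass, at least $1/2$, to $\bot$. All transitions lead to $\bot$. The reward is $R^\sigma(s,a)=\mathbf 1\{s\ne\bot,\ a=\sigma_s\}$. The space $W_\sigma=\mathrm{span}(1,R^\sigma)$ is valid for every $x$.

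Take the payoffs $F_a(z)=w(z)\mathbf 1\{a=a^*(z)\}$. The suboptimality of $y$ in $\mathcal M_{x,a^*(x)}$ is $\Delta\,\mathrm{reg}(y,x)$, where $a^*$ acts coordinatewise. Thus $\varepsilon$-optimality implies regret at most $1/C\le\kappa$.

**The perturbation.** Let $X$ be uniform on $\Omega^N$ and $X'=X+\xi$. The $\xi_s$ are independent of each other and of $X$, and each is a sum of two independent uniform variables on $[-t,t]$.

Each pair $(X_s,X_s')$ is exchangeable. Its operator has eigenvalue $(\sin(jt)/(jt))^2$ on the Fourier mode $j\ne0$. As $|\sin jt|\le|j|\sin t$, this eigenvalue lies in $[0,1-t^2/7]$.

Moreover, $w\ge(\sqrt3-1)^2>1/2$ on a third of the circle. So $\mathbb E\max_aF_a-\max_a\mathbb EF_a=\frac12\mathbb Ew\ge\frac1{12}\ge3\kappa$. We therefore have a $\gamma$-perturbation with $\gamma N=C^2/7$.

**The output changes while the features stay fixed.** Given the seed, let $p^\sigma(x)$ be the output law with $W_\sigma$ in $\mathcal M_{x,\sigma}$. Let $\ell(x)$ be the mode of $p^{a^*(x)}(x)$. It has finite range, because there are finitely many $\sigma$ and finitely many transcripts. Lemmas 3.2 and 3.3(a) give

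$$\Pr[\ell(X)=\ell(X')]\le8\rho+4\delta+4e^{-\kappa^2C^2/28}.$$

Now put $\sigma=a^*(X)$ and $\sigma'=a^*(X')$. Consider four runs, each described by an MDP and a valid space:

$$(\mathcal M_{X',\sigma},W_\sigma),\quad(\mathcal M_{X',\sigma},W_\sigma+W_{\sigma'}),\quad(\mathcal M_{X',\sigma'},W_\sigma+W_{\sigma'}),\quad(\mathcal M_{X',\sigma'},W_{\sigma'}).$$

All these spaces have dimension at most three. The first two runs have a common dominant output except with probability $4\rho$, and so do the last two. By (6), the two MDPs differ only at states that are never visited. The middle two runs therefore have the same output law for every seed.

Consequently, $\ell(X')$ is dominant for $p^\sigma(X')$ except with probability $8\rho$. Also, $\ell(X)$ is dominant for $p^\sigma(X)$ except with probability $4\rho$. Let $x(u)=X+u\xi$. With probability at least $1/2$, the path $p^\sigma(x(u))$ has different dominant outputs at its endpoints. Lemma 3.3(b) yields

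$$\frac1{32}\le\int_0^1\mathbb E\Big[D\big(p^\sigma(x(u))\big)\,\big|\langle\nabla p^\sigma_{y^*}(x(u)),\xi\rangle\big|\Big]\,du.\tag{7}$$

**This change requires episodes.** For fixed $r$ and $\sigma$, the output is a function of the $n$ initial states. So $p_y^\sigma(x)$ is a polynomial in $w(x_1),\dots,w(x_N)$. In particular, its derivative in $x_s$ vanishes when $w(x_s)=0$.

The Fisher information of one initial state in a unit direction $v$ is at most

$$\sum_{s:\,w(x_s)>0}\frac{\Delta w'(x_s)^2v_s^2}{Nw(x_s)}+2\Big(\frac\Delta N\sum_sw'(x_s)v_s\Big)^2\le\frac{16\Delta+32\Delta^2}N\le\frac{32\Delta}N.$$

Lemma 3.3(c) gives $\|\nabla p_y^\sigma(x)\|\le\sqrt{32n\Delta/N}$.

Fix $u$. The point $x(u)$ is uniform and independent of $\xi$. Let $J=\{s:w(x_s(u))>0\}$, and condition on $r$, $x(u)$ and $(\xi_s)_{s\notin J}$. This determines $\sigma$: outside $J$ we know $X_s$, and inside $J$ we have $\sigma_s=a^*(x_s(u))$ by (6). It therefore determines both $D$ and the gradient in (7).

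That gradient is supported on $J$. The variables $(\xi_s)_{s\in J}$ remain independent and centered, with variance at most $t^2$. The absolute inner product in (7) thus has conditional expectation at most $t\sqrt{32n\Delta/N}$. Since $\mathbb ED\le\rho$, we obtain

$$\frac1{32}\le\rho t\sqrt{\frac{32n\Delta}N},\qquad\text{that is,}\qquad n\ge\frac{N^2}{2^{15}C^3\varepsilon\rho^2}.\qquad∎$$

### C.2 The upper bound for $H=1$

Let $\theta(x)=\frac\pi2\min\{1,(2\sqrt{Sx/\varepsilon}-1)_+\}$. Let $\Pi_q$ be the law of a random set that contains each state $s$ independently with probability $\sin^2\theta(q(s))$. The set $T=\mathtt{CS}(\Pi_q;r)$ contains every state of mass at least $\varepsilon/S$ and no state of mass at most $\varepsilon/(4S)$.

Estimate $q$ by the empirical law $\hat q$ of $n$ initial states, and compute $\hat T=\mathtt{CS}(\Pi_{\hat q};r)$. We have $\mathbb E(\sqrt{\hat q(s)}-\sqrt{q(s)})^2\le1/n$. The vector $(\sin\theta(x),\cos\theta(x))$ is $\pi\sqrt{S/\varepsilon}$-Lipschitz in $\sqrt x$. By (1),

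$$\mathbb E\,\mathrm{TV}(\Pi_{\hat q},\Pi_q)\le\frac{\pi S}{\sqrt{\varepsilon n}}.$$

So $n=O(S^2/(\varepsilon\rho^2))$ gives $\Pr[\hat T\ne T]\le\rho/4$.

Next, play each action for $\lceil(4S/\varepsilon)\log(4SA/\rho)\rceil$ episodes. This reveals all rewards on $T$, except with probability $\rho/4$. On $\hat T$, output the first action of largest observed reward, counting unobserved rewards as zero. Elsewhere, output action 1.

With probability at least $1-\rho/2$, the output is the policy that takes the first optimal action on $T$ and action 1 elsewhere. This policy depends only on $\mathcal M$ and $r$, and its loss is at most $q(T^c)\le\varepsilon$. ∎

## D Proofs for Section 4.3

### D.1 Proof of Theorem 4.4

Use the construction of Appendix B.3 with $K=1$, $N=S-2$ and

$$m=\Big\lceil\frac{\log A}{C}\sqrt{\frac N{k+1}}\Big\rceil.$$

Since $k+1\le cS$, Lemma B.1 applies and $\gamma N\ge C^2(k+1)/1024$. Give the first run $\overline W$, and give the second run $W_f$ when the MDP is $\mathcal M_f$. These spaces have the precision claimed in Section 4.3, because $(2m/\Delta)b_f$ is an integer vector for $f\in\{X,X'\}$.

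Suppose that $(\Delta/m)\sqrt{6n}\le1/2$. Fix $r,X,X'$. Integrating Lemma 3.3(c) over $\alpha$ shows that the first run's transcripts in $\mathcal M_X$ and $\mathcal M_{X'}$ have total variation at most $1/2$. Couple them to coincide with probability at least $1/2$. When they coincide, so do the policies and the messages.

The second run knows its MDP, so it can simulate any samples with private coins. Use the same coins in both MDPs. For fixed seed and coins, its output on message $j$ is a function $\ell_j(f)$ of the table alone.

With probability at least $\frac12-2\rho-2\delta\ge\frac14$, there is therefore a message $j$ such that $\ell_j(X)=\ell_j(X')$ and this policy is $\varepsilon$-optimal in both MDPs. By (5) and Lemma 3.2, this event has probability at most

$$2^{k+2}e^{-\kappa^2C^2(k+1)/4096}<\frac14,$$

a contradiction. Hence $n>m^2/(24\Delta^2)$, which gives the theorem. ∎

### D.2 Proof of Theorem 4.5

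Let the feature spaces $W,W'$ be the column spaces of integer matrices $\Phi,\Phi'$. Use part of the seed to draw a $2d\times SA$ matrix $G$ with independent uniform entries in $\{1,\dots,\lceil2d/\rho\rceil\}$. The runs exchange $G\Phi$ and $G\Phi'$. Each message has at most $2d^2$ entries, of $O(\log(dSAB/\rho))$ bits each.

The first run computes $U=\{w\in W:Gw\in GW'\}$, and the second computes $U'$ symmetrically. Both spaces contain $W\cap W'$, so both are valid. Each run applies the given algorithm to the standard basis of its space, using an independent part of the seed. This preserves accuracy and sample complexity.

Let $\Psi$ be a basis matrix of $W+W'$, with $j\le2d$ columns. The determinant of the first $j$ rows of $G\Psi$ is a nonzero polynomial of degree $j$ in the entries of $G$. By the Schwartz–Zippel lemma, it vanishes with probability at most $\rho$. Otherwise $G$ is injective on $W+W'$, so $U=U'=W\cap W'$. The runs then have identical features and disagree with conditional probability at most $\rho$. ∎
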